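# Approximation Thresholds for Node Deletion with Submodular Costs and Finitely Many Obstructions

Claude

*Autonomous unpublished manuscript*

Consider the problem of deleting nodes from a graph so that no member of a fixed finite list remains as an induced subgraph. The cost of the deleted set is a monotone submodular function given by an oracle. We prove that, for every list, the infimum of the approximation ratios attainable in polynomial time is an integer $d$ that can be computed from the list. For every fixed $\varepsilon>0$ there is a deterministic polynomial time $(d+\varepsilon)$-approximation algorithm, whereas every fixed ratio below $d$ requires exponentially many oracle calls. Such an integer threshold exists, more generally, for every hereditary class of covering problems with a bounded number of variables per constraint. The algorithms also apply to ordinary node weights, where they extend the known $(2+\varepsilon)$-approximation for deletion to split graphs to every property with $d=2$. The matching lower bounds are for submodular costs.

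*Key Words:* Approximation algorithm; node deletion; submodular cost; hitting set; biclique; matching minor

## 1. INTRODUCTION

Hochbaum [Hoc98] gave 2-approximation algorithms for deleting nodes or edges so as to leave a biclique, and for deleting edges so as to leave a clique. The forbidden induced subgraphs of a biclique have three nodes, so the direct covering formulation yields only a factor of 3. Once one edge of the optimal biclique is guessed, however, each constraint can be replaced by a constraint on two nodes. Hochbaum contrasted this with bipartization, for which no constant factor was known, and attributed the difference to the completeness requirement.

This raises a general question. When can the constraints of a deletion problem be shortened, and can an algorithm ever do better than the shortened constraints suggest? We answer it for all properties with finitely many *obstructions*, that is, minimal forbidden induced subgraphs, under monotone submodular costs. These costs include both objectives in [Hoc98]:

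- *Node deletion.* The cost of a node set $X$ is its total weight.
- *Edge deletion.* The cost of $X$ is the weight of the edges with an endpoint in $X$. This models edge deletion to a clique, or to a biclique with independent sides.

The variants of [Hoc98] without the independence requirement are not hereditary and are not treated here.

We associate with each property an integer $d$, its *index*. Informally, this is the largest length of a constraint that can occur arbitrarily many times without interaction between the occurrences. We show that ratio $d+\varepsilon$ is attainable in polynomial time, and that no fixed ratio below $d$ is attainable with subexponentially many evaluations of the cost. Thus, for example, a subexponential 2.99-approximation for one of these problems implies a polynomial 2.01-approximation. The index is 2 for cliques, bicliques and split graphs, 3 for disjoint unions of cliques, and 4 for cographs and threshold graphs.

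Earlier work gave general bounds and settled particular cases. Lund and Yannakakis [LY93] showed that node deletion is APX-hard for every nontrivial hereditary property. Guruswami and Lee [GL15] obtained stronger bounds for hitting the copies of a 2-connected subgraph. When the obstructions have at most $r$ nodes, ratio $r$ is attainable for submodular costs [IN09, KY13]. This is optimal for vertex cover [GKTW09, IN09].

Split graphs have $r=5$. For them, with node weights, Lokshtanov et al. [LMPPS20] found a randomized $(2+\varepsilon)$-approximation, and Drescher, Fiorini and Huynh [DFH20] a deterministic one. Cygan and Pilipczuk [CP13] reduced the problem to quasi-polynomially many vertex cover instances. These arguments use the structure of cliques and independent sets. We obtain both conclusions for every property of index 2.

The closest general result is due to Yolov [Yol16], who extended theorems on graphs of Balas and Yu [BY89] and Alekseev [Ale07]. He proved that a hypergraph of bounded rank with no large matching minor has polynomially many minimal covers. In our terms this settles index 1, and does so with an exact algorithm. At every larger index there are instances with exponentially many minimal covers, so enumeration is not available.

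For node weights alone, the index is an upper bound on the threshold and need not equal it. Deletion to a disjoint union of cliques has index 3, yet has a 2-approximation for node weights [ADFH20].

Section 2 states the main theorems. Section 3 shortens the constraints, Section 4 gives the polynomial algorithms, and Section 5 proves the lower bound. Section 6 computes the index of graph properties.

### Notation

A *system* $H=(V,\mathcal E)$ consists of $n\ge2$ nodes and a family $\mathcal E$ of nonempty node sets, called *constraints*. Its *rank* is the largest size of a constraint. A *cover* is a node set that meets all constraints. A node set is *admissible* if it contains no constraint, that is, if its complement is a cover. The *induced system* $H[U]$ has node set $U$ and the constraints contained in $U$. A class of systems is *hereditary* if it is closed under taking induced systems.

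A *cost* is a nondecreasing submodular function $f:2^V\to\mathbb Q$ with $f(\emptyset)=0$, given by a value oracle. For a vector $z$ we write $z(S)=\sum_{v\in S}z_v$. Constants in $O(\cdot)$ may depend on the rank bound $r$. Running times omit a factor polynomial in the encoding length of the values of $f$.

## 2. THE INDEX: AN APPROXIMATION THRESHOLD

All problems considered here have the form

$$
\text{(SC)}\qquad
\begin{array}{lll}
\text{Min} & f(\{v: x_v=1\}) &\\
\text{subject to} & \sum_{v\in E}x_v\ge 1 & \text{for } E\in\mathcal E\\
& x_v\in\{0,1\} & \text{for } v\in V.
\end{array}
$$

In a node deletion problem, the constraints are the node sets that induce obstructions.

**DEFINITION 1.** An *isolated $t$-matching* of size $m$ consists of constraints $E_1,\dots,E_m$ and $t$-element sets $A_i\subseteq E_i$ such that

(a) $A_i\cap E_j=\emptyset$ for $i\ne j$;

(b) every constraint contained in $E_1\cup\dots\cup E_m$ contains some $A_i$.

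We denote the largest size of an isolated $t$-matching by $\mu_t(H)$.

To interpret this, set the variables outside $\bigcup E_i$ to 1 and those in $\bigcup E_i\setminus\bigcup A_i$ to 0. What remains of (SC) is exactly the requirement to meet each of the disjoint sets $A_i$. For $t=2$ these are the expanded minor matchings of [Yol16]. Conditions (a) and (b) are preserved if some pairs $(E_i,A_i)$ are dropped, or if the $A_i$ are replaced by nonempty subsets. In particular $\mu_{t+1}(H)\le\mu_t(H)$.

**THEOREM 2.1.** *Fix $1\le d\le r$. Let $H$ have rank at most $r$, and let $m=\mu_{d+1}(H)$.*

(i) *In time $n^{O((m+1)\log n)}$ one can construct a family of systems on $V$, each of rank at most $d$, such that a set covers $H$ if and only if it covers a member of the family. Within the same time bound one obtains a $d$-approximation for* (SC).

(ii) *For $0<\varepsilon\le1$, a randomized algorithm finds a $(d+\varepsilon)$-approximation for* (SC) *with probability at least $3/4$, in time $n^{O((m+1)\log(2/\varepsilon))}$.*

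(iii) *If $\varepsilon>0$ and an upper bound on $m$ are fixed, a $(d+\varepsilon)$-approximation for* (SC) *can be found in deterministic polynomial time.*

**THEOREM 2.2.** *Let $H$ be any system, and let $\alpha$ be rational with $1\le\alpha<t$. Suppose a randomized algorithm makes at most $q$ oracle calls and, for every cost, returns an $\alpha$-approximate cover of $H$ with probability at least $1/2$. Then*

$$q+1\ \ge\ \frac12\exp\left(\frac{\mu_t(H)}2\Big(\frac1\alpha-\frac1t\Big)^2\right).$$

These bounds nearly meet on each individual system. Fix the rank and a ratio strictly between $d$ and $d+1$, and put $m=\mu_{d+1}(H)$. The logarithm of the number of oracle calls needed then lies between $\Omega(m)-O(1)$ and $O((m+1)\log n)$.

**DEFINITION 2.** The *index* of a class of systems of bounded rank is the largest $t$ for which $\mu_t$ is unbounded on the class. If there is no such $t$, the index is 1.

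**THEOREM 2.3.** *Let $\mathcal C$ be a hereditary class of systems of bounded rank, with index $d$. For every fixed $\varepsilon>0$, problem* (SC) *on $\mathcal C$ has a deterministic polynomial time $(d+\varepsilon)$-approximation. For every fixed $1\le\alpha<d$, each randomized $\alpha$-approximation requires $2^{\Omega(n)}$ oracle calls on infinitely many members of $\mathcal C$.*

*Proof.* Since $\mu_{d+1}$ is bounded on $\mathcal C$, Theorem 2.1(iii) gives the algorithm. If $d\ge2$, then for every $m$ some member has an isolated $d$-matching of size $m$. The system induced by $\bigcup E_i$ belongs to $\mathcal C$, contains the same matching, and has at most $rm$ nodes. Apply Theorem 2.2 to it, with a rational ratio in $[\alpha,d)$. ∎

## 3. REDUCING THE RANK

Throughout Sections 3 and 4, the symbols $H,r,d,m$ are as in Theorem 2.1.

### 3.1. *Free Lists*

A *piece* of a constraint is a nonempty subset of it with at most $d$ nodes. A *list* is a multiset of constraints. The list $E_1,\dots,E_k$ is *free over* $Z\subseteq V$ if

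$$Z\cup B_1\cup\dots\cup B_k$$

is admissible for every choice of pieces $B_i$ of $E_i$. A list is *free* if it is free over $\emptyset$. Freeness is preserved on passing to a sublist or to a subset of $Z$. The empty list is free over $Z$ exactly when $Z$ is admissible.

The constraints of an isolated $(d+1)$-matching form a free list. Indeed, a constraint inside $\bigcup B_j$ would contain some $A_i$, and (a) would force $A_i\subseteq B_i$. The converse holds up to a constant factor. The random selection in its proof is modeled on the proof of Theorem 3.4 in [Yol16].

**LEMMA 3.1.** *Every free list has length at most $M=2^{r(r+1)}m$.*

*Proof.* Let $E_1,\dots,E_k$ be free. Consider tuples $(\mathcal D_1,\dots,\mathcal D_k)$ with the following two properties.

- Each $\mathcal D_i$ is a family of subsets of $E_i$ that is closed under taking subsets and includes all pieces of $E_i$.
- The union $D_1\cup\dots\cup D_k$ is admissible whenever $D_i\in\mathcal D_i$ for all $i$.

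Such a tuple exists by freeness. Take one that is maximal under componentwise inclusion.

Since $E_i\notin\mathcal D_i$, there is a minimal subset $A_i$ of $E_i$ that is not in $\mathcal D_i$. It has at least $d+1$ nodes. Adding $A_i$ to $\mathcal D_i$ preserves the first property, so it violates the second. Hence there is a constraint

$$W_i\subseteq A_i\cup\bigcup_{j\in J_i}D_{ij},\qquad\text{where } i\notin J_i \text{ and } D_{ij}\in\mathcal D_j .$$

As $|W_i|\le r$, we may take $|J_i|\le r$.

Let each position $j$ choose, independently and uniformly, an element of $\mathcal D_j\cup\{*\}$. It has at most $2^r$ options. Call $i$ *successful* if it chooses $*$ and every $j\in J_i$ chooses $D_{ij}$. This happens with probability at least $2^{-r(r+1)}$.

Fix an outcome in which the set $I$ of successful positions has size at least $2^{-r(r+1)}k$. Let $Z$ be the union of all the sets chosen. Then

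$$W_i\subseteq Z\cup A_i\quad\text{for } i\in I. \tag{1}$$

All proper subsets of $A_i$ belong to $\mathcal D_i$, and therefore

$$Z\cup\bigcup_{i\in I}A_i'\ \text{ is admissible whenever } A'_i\subsetneq A_i \text{ for all } i\in I. \tag{2}$$

Let $i\in I$ and $v\in A_i$. If $v\in Z$ or $v\notin W_i$, then $W_i\subseteq Z\cup(A_i\setminus\{v\})$, contrary to (2). If $v\in A_j$ for another $j\in I$, then the choice $A_i'=A_i\setminus\{v\}$, $A_j'=\{v\}$ again contradicts (2).

Thus $A_i\subseteq W_i$, and by (1) $A_i$ is disjoint from $W_j$ for every other $j\in I$. By (1) and (2), each constraint inside $\bigcup_{i\in I}W_i$ contains some $A_i$ with $i\in I$. Shrinking each $A_i$ to $d+1$ nodes gives an isolated $(d+1)$-matching of size $|I|$. Hence $|I|\le m$. ∎

### 3.2. *Selecting a Piece of Each Constraint*

Let $s(Z)$ be the number of lists that are free over $Z$. By Lemma 3.1,

$$s(\emptyset)\le(|\mathcal E|+1)^M\le(n+1)^{rM}.$$

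We use $s$ as a potential. This adapts an idea of Alon, Hanneke, Holzman and Moran [AHHM21], who count shattered sets in order to extend partial concept classes to total ones.

**LEMMA 3.2.** *For every $Z\subseteq V$, every constraint $E$ has a piece $B$ with*

$$s(Z\cup B)\le\Big(1-\frac1{r2^r}\Big)s(Z).$$

*Proof.* Let $\mathcal L$ be the set of lists free over $Z$. A member of $\mathcal L$ has fewer than $r$ copies of $E$, since otherwise $E$ could be assembled from singleton pieces. Removing all copies of $E$ therefore maps $\mathcal L$ into itself, with at most $r$ preimages for each image. So at least $s(Z)/r$ members of $\mathcal L$ do not contain $E$.

The lists $L$ with $L+E\in\mathcal L$ correspond bijectively to the members of $\mathcal L$ that contain $E$. Consequently at least $s(Z)/r$ lists $L\in\mathcal L$ have $L+E\notin\mathcal L$. Each of these fails to be free over $Z\cup B$ for some piece $B$ of $E$. One of the at most $2^r$ pieces accounts for at least $s(Z)/(r2^r)$ of them. Every list free over $Z\cup B$ lies in $\mathcal L$, so this piece is as required. ∎

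Fix such a piece $B_Z(E)$ for each $Z$ and $E$, and define

$$H_Z=\big(V,\ \{B_Z(E):E\in\mathcal E\}\big).$$

This system has rank at most $d$, and each of its covers is a cover of $H$. Put

$$\ell=\lfloor r2^r\ln s(\emptyset)\rfloor=O(m\log n).$$

**LEMMA 3.3.** *Let $X$ cover $H$. Start with $Z=\emptyset$, and repeatedly replace $Z$ by $Z\cup B$, where $B$ is any constraint of the current $H_Z$ that is disjoint from $X$. At most $\ell$ such steps are possible.*

*Proof.* The set $Z$ remains disjoint from $X$, so it is admissible and $s(Z)\ge1$. After $j$ steps, Lemma 3.2 gives $s(Z)\le e^{-j/(r2^r)}s(\emptyset)$. ∎

*Complexity.* A list of length $k$ is tested for freeness by examining at most $2^{rk}$ unions. The free lists can thus be generated in order of length, without knowledge of $m$, in time $n^{O(m+1)}$. The same bound suffices to compute $\ell$, any value $s(Z)$, and any system $H_Z$.

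*Proof of Theorem* 2.1(i). Output $H_Z$ for all $Z$ with $|Z|\le d\ell$. By Lemma 3.3, each cover of $H$ covers one of these systems. For the approximation, apply to each system the $d$-approximation of [IN09], which is recalled next, and keep the cheapest cover. ∎

## 4. THE APPROXIMATION ALGORITHMS

### 4.1. *The Primal-Dual Step*

We use the primal-dual method of Iwata and Nagano [IN09]. A vector $z\ge0$ is *feasible* if $z(S)\le f(S)$ for all $S\subseteq V$. By submodularity, the sets for which equality holds are closed under union. Let $D(z)$ be the largest of them.

Take a nonempty multiset of pieces, all disjoint from $D(z)$, and let $c$ be the sum of their characteristic vectors. To *raise* these pieces is to replace $z$ by $z+\lambda c$, where

$$\lambda=\min\Big\{\frac{f(S)-z(S)}{c(S)}:\ c(S)>0\Big\}.$$

The new vector is feasible. The set $D(z)$ keeps its nodes and gains a node of one of the pieces. Starting from $z=0$ there are therefore at most $n$ raises. At all times, and for every $X\subseteq V$,

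$$f(D(z))=z(D(z))\le z(V),\qquad z(X)\le f(X). \tag{3}$$

Suppose that each raise satisfies $c(V)\le\alpha\,c(X)$. Then $z(V)\le\alpha z(X)$, so (3) gives $f(D(z))\le\alpha f(X)$. In a system of rank at most $d$, raising uncovered constraints one at a time thus gives a $d$-approximation.

*Complexity.* The set $D(z)$ is the largest minimizer of the submodular function $f-z$, and is found in polynomial time [GLS81]. Newton's method finds $\lambda$ with at most $c(V)+1$ submodular minimizations, because the integer $c(S)$ decreases from one iteration to the next. Each raise multiplies the common denominator of $z$ by at most $c(V)$ times the denominator of one value of $f$. All numbers therefore have polynomial length.

### 4.2. *The Randomized Algorithm*

Let $X^*$ be an optimal cover. Finding a system $H_Z$ that $X^*$ covers may take $\ell$ guesses, each among polynomially many pieces. The dual solution makes these guesses cheaper. If the cover computed for $H_Z$ is too costly, then a constant fraction of the dual weight lies on pieces that $X^*$ misses.

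One *trial* starts with $Z=\emptyset$ and performs the following steps $\ell+1$ times.

1. Set $z=0$. While some constraint $B$ of $H_Z$ is disjoint from $D(z)$, raise $B$ alone, and let $y_B$ be the value of $\lambda$ used.
2. Record the cover $D=D(z)$. Let $Y$ be the sum of the values $y_B$ from step 1. If $Y=0$, end the trial.
3. Choose $B$ with probability $y_B/Y$, and replace $Z$ by $Z\cup B$.

*Proof of Theorem* 2.1(ii). Put $\eta=\varepsilon/(d+\varepsilon)$. Suppose that a recorded cover has $f(D)>(d+\varepsilon)f(X^*)$. By (3) we have $f(D)\le dY$, so $Y>0$. Moreover,

$$\sum_{B:\,B\cap X^*\ne\emptyset}y_B\ \le\ z(X^*)\ \le\ f(X^*)\ <\ \frac{dY}{d+\varepsilon}=(1-\eta)Y .$$

Step 3 therefore selects a piece disjoint from $X^*$ with probability greater than $\eta$.

Suppose that the first $j$ selected pieces are all disjoint from $X^*$. We claim that the trial then records a $(d+\varepsilon)$-approximation with probability at least $\eta^{\ell-j}$. For $j=\ell$, Lemma 3.3 shows that $X^*$ covers $H_Z$, so the next recorded cover is a $d$-approximation. For smaller $j$, the claim follows by downward induction from the preceding paragraph.

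A trial thus succeeds with probability at least $\eta^\ell$. The cheapest cover recorded in $\lceil2\eta^{-\ell}\rceil$ independent trials is a $(d+\varepsilon)$-approximation with probability at least $1-e^{-2}>3/4$. A trial takes time $n^{O(m+1)}$, and $\eta^{-\ell}=n^{O(m\log(2/\varepsilon))}$. ∎

### 4.3. *The Deterministic Algorithm*

Now let $m$ be bounded by a constant. By Lemma 3.1 there is a constant $k$ such that no list of length $k$ is free. We replace sampling by a choice among a constant number of alternatives. The partition argument is in the style of the weak regularity lemma of Frieze and Kannan [FK99].

**LEMMA 4.1.** *For fixed $r$, $k$ and $0<\eta<1$ there are constants $C$ and $\rho>0$ with the following property. Given a nonempty $\Omega\subseteq\mathcal E$, one can compute in polynomial time at most $C$ pairs $(P,b)$, where $P\subseteq\Omega$, $|P|\ge\rho|\Omega|$, and $b$ assigns to each $E\in P$ a piece of $E$. For every cover $X$, one of these pairs satisfies*

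$$|\{E\in P:\ b(E)\cap X=\emptyset\}|\le4\eta|P| .$$

*Proof.* We first construct random subsets of $\Omega$. Let $Q=2^r$, and enumerate the pieces of each constraint $E$ as $B_1(E),\dots,B_Q(E)$, with repetitions as needed.

Color each sequence $(E_1,\dots,E_k)\in\Omega^k$ with a vector $a\in\{1,\dots,Q\}^k$ for which $\bigcup_jB_{a_j}(E_j)$ contains a constraint. Such a vector exists because the list is not free. Working backward, give each shorter sequence the most frequent color among its extensions by one term. Let $a$ now denote the color of the empty sequence, and put $b_j(E)=B_{a_j}(E)$.

Generate a random sequence by choosing $E_j$, for $j=1,\dots,k$, uniformly from

$$S_j=\{E\in\Omega:\ (E_1,\dots,E_{j-1},E)\text{ has color }a\}.$$

We always have $|S_j|\ge\gamma|\Omega|$, where $\gamma=Q^{-k}$. The distribution of each $S_j$ can be listed in polynomial time.

For a cover $X$, let $\Gamma_j=\{E\in\Omega: b_j(E)\cap X=\emptyset\}$. Call $S_j$ *good* if $|S_j\cap\Gamma_j|\le\eta|S_j|$. Suppose that $E_i\in\Gamma_i$ for all $i<j$. Then either $S_j$ is good, or $E_j\in\Gamma_j$ with probability greater than $\eta$. If $j=k$, then in fact $S_k\cap\Gamma_k=\emptyset$, since $X$ meets every constraint.

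It follows that some $S_j$ is good with probability at least $\eta^{k-1}$. Hence for some $j$, which depends on $X$,

$$\Pr[S_j\text{ is good}]\ge\beta:=\eta^{k-1}/k. \tag{4}$$

Next we construct for each $j$ a partition of $\Omega$ that does not depend on $X$. Write $S=S_j$ and $\delta=\beta\eta\gamma$. Use the inner product $\langle u,v\rangle=|\Omega|^{-1}\sum_{E\in\Omega}u(E)v(E)$. Given a partition, let $\pi$ be the orthogonal projection onto the functions that are constant on each part. For $T\subseteq\Omega$ put $g_T=1_T-\pi1_T$.

Begin with a single part. While some possible value $T$ of $S$ has $\mathbb E\langle g_S,g_T\rangle^2>\delta^4$, split all parts according to membership in $T$. The function $g_T$, taken before the split, has norm at most 1. It lies in the range of the new projection and is orthogonal to the range of the old one. Each split therefore increases $\mathbb E\|\pi1_S\|^2$ by more than $\delta^4$. This quantity is at most 1, so the process stops with at most $C_0=2^{\lceil\delta^{-4}\rceil}$ parts.

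At termination, consider the symmetric operator $u\mapsto\mathbb E[\langle g_S,u\rangle g_S]$. The sum of the squares of its eigenvalues is $\mathbb E\langle g_S,g_{S'}\rangle^2\le\delta^4$, where $S'$ is an independent copy of $S$. Its norm is thus at most $\delta^2$, and

$$\mathbb E\langle g_S,1_\Gamma\rangle^2\le\delta^2\qquad\text{for all }\Gamma\subseteq\Omega. \tag{5}$$

Put $\rho=\gamma/(2C_0)$ and $C=kC_0$. For every $j$, output $(P,b_j)$ for each part $P$ of the $j$th partition that has size at least $\rho|\Omega|$.

Given $X$, take $j$ as in (4). By (4) and (5), some good value $T$ of $S_j$ has $|\langle g_T,1_{\Gamma_j}\rangle|\le\delta/\beta=\eta\gamma$. Summing over all parts of the $j$th partition,

$$\sum_P|T\cap P|\,\frac{|P\cap\Gamma_j|}{|P|}=|\Omega|\,\langle\pi1_T,1_{\Gamma_j}\rangle\le|T\cap\Gamma_j|+\eta\gamma|\Omega|\le2\eta|T|.$$

The parts smaller than $\rho|\Omega|$ together contain at most half of $T$. One of the other parts must therefore satisfy $|P\cap\Gamma_j|\le4\eta|P|$. ∎

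*Proof of Theorem* 2.1(iii). Choose $\eta$ with $8\eta=\varepsilon/(d+\varepsilon)$. We search a tree of feasible vectors, with $z=0$ at the root.

At a vector $z$, let $\Omega$ consist of the constraints disjoint from $D(z)$. If $\Omega$ is empty, record the cover $D(z)$. Otherwise create one child for each pair $(P,b)$ of Lemma 4.1. To obtain the child, start from $z$ and repeat the following step as long as it applies: if more than half of the constraints $E\in P$ have $b(E)\cap D(z)=\emptyset$, raise the multiset of these pieces. Return the cheapest recorded cover.

Passing to a child covers at least $\rho|\Omega|/2$ members of $\Omega$. The tree therefore has depth $O(\rho^{-1}\log n)$. Each vector has at most $C$ children, so the tree has polynomial size.

Follow the branch that always uses the pair guaranteed for $X^*$. A raise on this branch involves $h>|P|/2$ pieces, of which at most $4\eta|P|<8\eta h$ miss $X^*$. Hence $c(X^*)\ge(1-8\eta)h$, while $c(V)\le dh$. By Subsection 4.1, the cover at the end of the branch costs at most $d f(X^*)/(1-8\eta)=(d+\varepsilon)f(X^*)$. ∎

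## 5. THE LOWER BOUND

We hide a cheap cover inside the cost function. The construction is of the type used in [SF11], and in [GKTW09, IN09] for vertex cover.

*Proof of Theorem* 2.2. Take an isolated $t$-matching of size $m=\mu_t(H)$. We may assume $m\ge1$. Put

$$A=\bigcup A_i,\qquad Z=\Big(\bigcup E_i\Big)\setminus A,\qquad \beta=\frac m2\Big(\frac1\alpha+\frac1t\Big).$$

Form $R$ by choosing one node from each $A_i$, uniformly and independently. Define

$$
\begin{aligned}
f_0(S)&=\min\{m,\ |S\cap A|\}+m|S\cap Z|,\\
f_R(S)&=\min\big\{m,\ |S\cap(A\setminus R)|+\min\{|S\cap R|,\beta\}\big\}+m|S\cap Z|.
\end{aligned}
$$

Sums and truncations preserve monotone submodularity, so both functions are costs. By (b), the set $R\cup(V\setminus\bigcup E_i)$ is a cover, and its $f_R$-cost is at most $\beta$. Every cover meets $Z$ or meets all the sets $A_i$. Its $f_0$-cost is therefore at least $m$, which exceeds $\alpha\beta$.

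Fix a set $S$, and fix $S'\subseteq S\cap A$ of size $\min\{m,|S\cap A|\}$. If $f_R(S)\ne f_0(S)$, then

$$|S\cap R|>\beta\qquad\text{and}\qquad|S\cap(A\setminus R)|<m-\beta.$$

This implies $|S'\cap R|>\beta$: use the first inequality if $S'=S\cap A$, and the second if $|S'|=m$. Now $|S'\cap R|$ is a sum of $m$ independent indicators and has mean at most $m/t$. Hoeffding's inequality gives

$$\Pr[f_R(S)\ne f_0(S)]\le p:=\exp\Big(-\frac m2\Big(\frac1\alpha-\frac1t\Big)^2\Big).$$

Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output form at most $q+1$ sets, none of which depends on $R$. With probability at least $1-(q+1)p$, the functions $f_R$ and $f_0$ agree on all these sets. In that event the algorithm gives the same output on $f_R$, and that output is not an $\alpha$-approximate cover. Averaging over the random bits yields $(q+1)p\ge1/2$. ∎

## 6. NODE DELETION PROBLEMS

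Let $\Pi$ be a hereditary graph property whose obstructions have at most $r$ nodes, where $r\ge2$. The systems arising from all input graphs form a hereditary class. We denote its index by $d(\Pi)$. By Theorem 2.3, this is the approximation threshold of deletion to $\Pi$ with submodular costs. That theorem applies equally to any hereditary class of input graphs, with the index taken over that class.

### 6.1. *Computing the Index*

A *pattern* consists of a graph on a disjoint union $K\cup P$ of at most $r$ nodes, a nonempty set $A\subseteq P$, and a relation $\sigma\subseteq P\times P$.

It defines a graph $G_m$ on $K\cup(P\times\{1,\dots,m\})$. Each set $E_i=K\cup(P\times\{i\})$ induces a copy of the given graph. For $i<j$, the nodes $(u,i)$ and $(v,j)$ are adjacent exactly when $(u,v)\in\sigma$. We call $P\times\{i\}$ a *row* and $\{u\}\times\{1,\dots,m\}$ a *column*. The pattern is *valid for $m$* if the pairs $(E_i,A\times\{i\})$ form an isolated matching in the system of $G_m$.

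**THEOREM 6.1.** *The number $\mu_t$ is unbounded over all input graphs if and only if some pattern with $|A|=t$ is valid for $r$. Such a pattern is valid for all $m\ge r$. In particular, $d(\Pi)$ is computable from the finite list of obstructions.*

*Proof.* An obstruction in $G_m$ meets at most $r$ rows, and any $r$ rows together with $K$ induce a copy of $G_r$. So validity for $r$ implies validity for all $m\ge r$, and then $\mu_t$ is unbounded.

Conversely, take a sufficiently large isolated $t$-matching. By the sunflower lemma, we may pass to many constraints $E_i$ with a common pairwise intersection $K$. By (a), $K$ is disjoint from all the $A_i$.

Order each set $E_i\setminus K$. By the pigeonhole principle, we may assume that these orders identify the graphs induced by the $E_i$, fixing $K$ and matching the sets $A_i$. Ramsey's theorem now gives $r$ of the constraints such that the adjacency relation between $E_i\setminus K$ and $E_j\setminus K$ is the same for all $i<j$. They define a pattern valid for $r$.

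There are finitely many patterns, and each can be checked. ∎

*Remark* 6.1. Hardness persists for explicitly given costs. Let $d=d(\Pi)\ge2$, and let $J$ be a $d$-uniform hypergraph with $m\ge r$ edges. Build $G_m$ from a valid pattern with $|A|=d$, and label the nodes of $A\times\{i\}$ with the vertices of the $i$th edge of $J$. Charge 1 for each label that appears on a deleted node, and $d|V(J)|+1$ for each deleted unlabeled node.

A solution within a factor $d$ of the optimum deletes only labeled nodes, and its labels form a vertex cover of $J$. Conversely, each vertex cover gives a solution of no greater cost. Under the Unique Games Conjecture, ratio $d-\varepsilon$ is NP-hard for vertex cover in $d$-uniform hypergraphs [KR08], and hence for our problem. For $d=2$, the preprint [Ope26] reports this hardness without the conjecture.

### 6.2. *Cliques, Bicliques and Bipartization*

**COROLLARY 6.1.** *Suppose a hereditary property is closed under disjoint union. If it has a finite, nonempty set of obstructions, its index is the largest number of nodes in an obstruction. If it has infinitely many obstructions, no constant ratio is attainable for submodular costs with $2^{o(n)}$ oracle calls.*

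*Proof.* All obstructions are connected. The system of $m$ disjoint copies of an obstruction with $t$ nodes therefore consists of $m$ disjoint constraints of size $t$. Apply Definition 2 and Theorem 2.2. ∎

Thus the index is 3 for disjoint unions of cliques and 4 for cographs. It is 2 for independent sets, and by complementation also for cliques. Bipartization has no constant ratio.

**COROLLARY 6.2.** *The property of being a biclique, where one side may be empty, has index 2.*

*Proof.* The obstructions are the triangle and the graph consisting of an edge and an isolated node. The graph with $m$ disjoint edges and one isolated node has $\mu_2\ge m$.

For the upper bound we use Hochbaum's observation that one edge determines both sides. Suppose that $E_1,E_2$ is a free list for $d=2$, and take adjacent nodes $u,v\in E_1$. For every piece $B$ of $E_2$, the set $\{u,v\}\cup B$ induces a biclique. So each node of $E_2$ is adjacent to exactly one of $u,v$, and two nodes of $E_2$ are adjacent exactly when they differ in this respect. Then $E_2$ induces a biclique, a contradiction. Hence $\mu_3\le1$. ∎

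Threshold graphs, whose obstructions are $2K_2$, $C_4$ and $P_4$, have index 4. To see this, take $m$ disjoint paths $a_ib_ic_ie_i$, make all the $b_i$ and $c_i$ into one clique, and join $a_i,e_i$ to $b_j,c_j$ for all $j>i$. The result is a split graph, so an obstruction must be a $P_4$ whose ends lie outside the clique and have incomparable neighborhoods. Only the original $m$ paths qualify.

### 6.3. *Generalized Split Graphs*

For $p,q\ge1$, a graph is *$(p,q)$-split* if its nodes can be partitioned into a set $L$ with no clique of size $p+1$ and a set $R$ with no independent set of size $q+1$. The case $p=q=1$ gives the split graphs. Gyárfás [Gya98] proved that each of these properties has finitely many obstructions. As the next proof shows, some obstructions have $(p+1)(q+1)$ nodes. The index is much smaller.

**COROLLARY 6.3.** *The $(p,q)$-split property has index $\max\{p,q\}+1$. For fixed $p,q,\varepsilon$, its deletion problem has a deterministic polynomial time $(\max\{p,q\}+1+\varepsilon)$-approximation for submodular costs, and in particular for node weights.*

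*Proof.* By complementation assume $p\ge q$, and put $d=p+1$. In a disjoint union of $q+m$ copies of $K_d$, the obstructions are exactly the unions of $q+1$ copies. Let $A_i$ be copy $q+i$, and let $E_i$ consist of $A_i$ and the first $q$ copies. This shows that $\mu_d\ge m$.

Suppose that $\mu_{d+1}$ is unbounded, and take a pattern with $|A|=d+1$ from Theorem 6.1. In a large $G_m$, delete one node of $A\times\{i\}$ from every row, using each element of $A$ in more than $rd$ rows. By (b), the remaining graph has a $(p,q)$-split partition $(L,R)$.

Every column is a clique or an independent set. A clique column has at most $p$ nodes in $L$, and an independent column has at most $q$ nodes in $R$. Call a row *regular* if it contains none of these exceptional nodes. Fewer than $rd$ rows are irregular. So for each $a\in A$ there is a regular row from which $a$ was deleted.

Partition $K\cup P$ into a first and a second side. On $K$, follow $(L,R)$. Put a node of $P$ on the first side exactly when its column is independent. Since $K\cup P$ induces an obstruction, either the first side has a clique of size $p+1$ or the second has an independent set of size $q+1$. This set has at most $d$ nodes, so it omits some $a\in A$. Its copy in the union of $K$ and a regular row for $a$ contradicts the choice of $(L,R)$. ∎

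*Remark* 6.2. For every property of index $d$ with finitely many obstructions, deciding whether $k$ deletions suffice reduces to $k^{O(\log k)}$ hitting set instances of rank at most $d$ with the same $k$. Discarding one constraint from a sunflower of $k+2$ constraints preserves the covers of size at most $k$. By the sunflower lemma this can be repeated, in polynomial time, until $O(k^r)$ constraints remain. Let $U$ be their union, and apply Theorem 2.1(i) to $H[U]$. For $d=2$ this extends the reduction to vertex cover in [CP13].

### 6.4. *The Size of the Reduction*

For bicliques, polynomially many systems of rank 2 suffice. This fails at index 2 in general, so the polynomial algorithms of Section 4 cannot be obtained by improving Theorem 2.1(i).

**THEOREM 6.2.** *There is a class of systems of rank at most 5, with $\mu_3$ bounded, on which any family as in Theorem 2.1(i) with $d=2$ must have $2^{\tilde\Omega(\log^2n)}$ members for infinitely many $n$. Here $\tilde\Omega$ hides powers of $\log\log n$.*

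*Proof.* A family of node sets *separates* a graph if, for every clique $K$ and every independent set $I$ disjoint from $K$, some member contains $K$ and avoids $I$. By Corollary 3 of [BBGJK21], there are arbitrarily large $N$-node graphs $G$ whose separating families all have size $2^{\tilde\Omega(\log^2N)}$.

Given $G$, form a system with three nodes $v,v',v''$ for each node $v$ of $G$. Its constraints are of four kinds:

1. the node sets that induce $2K_2$, $C_4$ or $C_5$ in $G$, these being the obstructions for split graphs;
2. $\{v,v',v''\}$ for each $v$;
3. $\{v,v',w,w'\}$ for distinct nonadjacent $v,w$;
4. $\{v,v'',w,w''\}$ for adjacent $v,w$.

Consider a free list for $d=2$. It has boundedly many constraints of the first kind, by Corollary 6.3 and Lemma 3.1. It has at most one of the second kind, since any two have pieces that form a constraint of kind 2, 3 or 4.

Next take two constraints of the third kind, arising from two nonadjacent pairs. If a node of one pair is distinct from and nonadjacent to a node of the other, then two pieces form a constraint of kind 3. Otherwise the pairs are disjoint and together induce $C_4$. So the list has at most one constraint of the third kind, and by symmetry at most one of the fourth. Hence $\mu_3$ is bounded.

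For $K$ and $I$ as above, the following set is admissible:

$$F_{K,I}=\bigcup_{v\in K}\{v,v'\}\ \cup\ \bigcup_{v\in I}\{v,v''\}\ \cup\bigcup_{v\notin K\cup I}\{v',v''\}.$$

Let $H'$ be a member of the family. Each triple $\{v,v',v''\}$ is inadmissible in $H'$, so it contains an inadmissible pair. Fix one such pair. Place $v$ in $V_1$, $V_2$ or $V_3$ according as the pair is $\{v,v''\}$, $\{v,v'\}$ or $\{v',v''\}$.

If $F_{K,I}$ is admissible in $H'$, then $I\cap V_1=K\cap V_2=\emptyset$ and $V_3\subseteq K\cup I$. Thus $V_1\cup(K\cap V_3)$ contains $K$ and avoids $I$.

The set $K\cap V_3$ is the clique side of a split partition of $G[V_3]$. Two such sides differ by at most one node in each direction, so there are at most $(N+1)^2$ of them. Every $F_{K,I}$ is admissible in some member of the family. A family of $h$ systems therefore yields a separating family of size at most $h(N+1)^2$. Since $n=3N$, the bound follows. ∎

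## EPILOGUE

Two questions remain open. The first is whether ratio exactly $d$ is always attainable in polynomial time. We attain it only in quasi-polynomial time, whereas the algorithms of [Hoc98] attain exactly 2 for their problems, with far smaller exponents than ours.

The second is what replaces the index when the rank is unbounded. Isolated matchings alone do not suffice there. The requirement $|X|\ge k$ has no isolated matching of size 2, yet admits no constant ratio with polynomially many oracle calls [SF11].
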